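# Recursive Q-Learning without the Proper Policy Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Markov decision processes (RMDPs) describe environments built from procedures that call one another. Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak proved that Recursive Q-learning converges on single-exit RMDPs and on deterministic RMDPs, provided that *every* strategy terminates in finite expected time. We remove all of these restrictions. We give a model-free variant, *Guarded Recursive Q-learning*, that converges almost surely on *every* finite RMDP, with any number of exits and rewards of either sign. Its limit is the best expected total reward over strategies with finite expected termination time. Whenever such a strategy exists, the learned strategies eventually have finite expected termination time, and their values tend to the optimum. We also show that optimizing over all strategies is impossible: no learner converges to the unrestricted optimum, even when every strategy terminates almost surely.

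## 1 Introduction

Q-learning converges to the optimal values of a finite discounted Markov decision process (MDP) [16]. For undiscounted total reward, the theory depends on termination. A strategy is *proper* if it terminates in finite expected time. In a finite MDP, Q-learning converges if some strategy is proper and improper behavior has total reward $-\infty$ [1, 13, 18].

Hahn et al. [9] brought Q-learning to recursive MDPs [7], whose components call one another through an unbounded stack. Their algorithm summarizes the stack by the values of the exits of the current component. They prove convergence for single-exit RMDPs and for deterministic multi-exit RMDPs, in both cases under the *proper policy assumption* that all strategies are proper.

This assumption fails as soon as the agent is free to keep making recursive calls. Nor can it simply be replaced by the weaker condition known for finite MDPs.

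**Example 1 (Divide and Conquer).** A procedure can *solve* its task directly, for reward $-2$. It can also *split* the task: it receives $-1$, calls itself twice, and then receives $+2$. This is a deterministic single-exit RMDP.

A complete run with $k$ splits earns $-k-2$, so the optimum is $-2$. A partial run with $k$ splits has earned at most $-k$, so every improper strategy has value $-\infty$.

Let $s$ be the Q-value of *split*, and let $y_1,y_2$ be the Q-values after the first and second return. Start Algorithm 2 of [9], which allows arbitrary initialization, with $s=0$, $y_1=y_2=2$ and Q-value $-2$ for *solve*. The update targets of $s$ and $y_1$ are $-1+s+y_1$ and $s+2$. Thus $s\ge0$ and $y_1\ge2$ persist, and each update raises $s$ by at least the learning rate. If these rates have infinite sum, then $s\to\infty$ and the greedy strategy splits forever.

**Learning to terminate.** The learner must therefore find out where termination can be ensured. Some vertices may be dead ends, and others may terminate almost surely but only in infinite expected time. Whether an exit is acceptable depends on the stack below it. Our algorithm learns a *guard*, which records for each vertex the sets of exits through which it can terminate properly. It then optimizes reward within the guard.

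| | Exits | Transitions | Termination hypothesis |
|---|---|---|---|
| [9], Section 3 | any number | deterministic | all strategies proper |
| [9], Section 4 | one | stochastic | all strategies proper |
| Theorem 2 below | any number | stochastic | none |

Under the hypotheses of [9], our limit is the same optimal value as theirs.

**Earlier work.** Besides [9], the closest result is the convergence of Q-learning for branching MDPs with positive costs [8], a single-exit model. Pushdown reward machines [14] use a stack to specify tasks. Bertsekas and Yu [2] study optimization over proper strategies in known finite MDPs, and we use their perturbation idea in Appendix C.

Several other ingredients are borrowed. Exit values come from [9] and are related to the exit profiles of [17]. Summarizing a stack by a set of acceptable exits goes back to pushdown games [15]. We use frozen targets as in phased Q-learning [10], one-sided estimates as in [11], and counterfactual updates as in [12]. Lemma 2 is a counterpart, for controlled systems, of the exponential tail bounds of [3]. Theorem 1 combines the simulation of probabilistic automata by RMDPs [7] with a topological obstruction familiar from hypothesis testing [5, 6].

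**Overview.** Section 2 defines the objective and states the impossibility result. Section 3 presents the algorithm and its convergence theorem. Section 4 gives a convergence rate that applies to every finite optimal value of a single-exit RMDP. The proofs are in the appendices.

## 2 Recursive Markov Decision Processes

A finite RMDP consists of finitely many *components*. Each has finitely many nodes, including disjoint sets of *entries* and *exits*, and finitely many *boxes*. Every box $b$ is mapped to a component. It has a *call port* $(b,u)$ for each entry $u$ of that component and a *return port* $(b,e)$ for each exit $e$.

Nodes and ports are called *vertices*. We write $S$ for the set of vertices, $\mathrm{Ex}(q)$ for the exits of the component containing $q$, and $d$ for the largest number of exits of a component.

Return ports and non-exit nodes are *decision vertices*. Such a vertex $q$ has a finite nonempty set of actions. Action $a$ yields reward $r(q,a)$ and leads, with probability $p(q'\mid q,a)$, to a non-entry node or call port $q'$ of the same component. We call $(q,a)$ a *decision pair* and let $N$ be the number of these pairs. Call ports and exits have one dummy action, with reward $0$. After scaling, $|r|\le1$.

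A *configuration* $(\kappa,q)$ consists of a stack $\kappa$ of boxes and a vertex $q$. Its *height* is $|\kappa|+1$. There are three kinds of steps:

- A decision step changes the vertex and keeps the stack.
- A call step leads from $(\kappa,(b,u))$ to $(\kappa b,u)$.
- An exit step leads from $(\kappa b,e)$ to $(\kappa,(b,e))$. From $(\emptyset,e)$ it terminates the run, and the height becomes $0$.

A run "from $q$" starts at $(\emptyset,q)$. Strategies may be randomized and depend on the history. Let $T$ be the number of steps until termination, $e_T$ the final exit, and $R_i$ the reward of the first $i$ steps. A strategy has an *exponential tail* if $\Pr(T>t)\le Ce^{-ct}$ for some $C,c>0$ and all $t$.

**Sampling.** The learner knows the vertices, actions and boxes. At each time a decision pair $(q,a)$ is chosen by an arbitrary rule based on the past. The learner then observes $r(q,a)$ and a fresh successor $q'\sim p(\cdot\mid q,a)$.

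As in [9], convergence requires that every pair is sampled infinitely often. If all decision vertices are reachable from the initial vertex, this holds almost surely when actions are chosen uniformly and the $k$-th episode is cut off after $k$ steps.

**Unlearnability.** The objective of [9] is
$$\mathrm{ETotal}(q)=\sup_\sigma \mathrm{ETotal}_\sigma(q),\qquad \mathrm{ETotal}_\sigma(q)=\lim_{i\to\infty}\mathbb E^\sigma_q[R_i].$$
It cannot be learned if the proper policy assumption is weakened to almost-sure termination.

**Theorem 1 (Unlearnability of the Unrestricted Value).** *There are RMDPs $M_\theta$, $\theta\in(0,1)$, with the same transition graph, rewards and initial vertex $q_0$, such that:*

1. *Every strategy terminates almost surely, and $\mathrm{ETotal}_\sigma(q_0)$ exists in $[-\infty,\infty]$ for every $\sigma$.*
2. *No learner, computable or not, has estimates that converge in probability to $\mathrm{ETotal}(q_0)$ for every $\theta$.*
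3. *No learner outputs strategies whose values converge in probability to $\mathrm{ETotal}(q_0)$ for every $\theta$.*

**The optimal proper value.** We therefore optimize over proper strategies. For a set $F$ of exits, a strategy is *$F$-proper* from a configuration if $\mathbb E[T]<\infty$ and $e_T\in F$ almost surely. A pair $(q,F)$ with $F\subseteq\mathrm{Ex}(q)$ is *viable* if some strategy is $F$-proper from $q$. Let $\mathcal G^*$ be the set of viable pairs.

An *exit vector* for $q$ is a map $v:\mathrm{Ex}(q)\to[-\infty,\infty)$, where $-\infty$ forbids an exit. Let $\operatorname{dom}v$ be the set of exits where $v$ is finite, and $\|v\|$ the largest absolute value of $v$ on that set. Define
$$J_\sigma(q,v)=\mathbb E_q^\sigma[R_T+v(e_T)],\qquad x(q,v)=\sup\{J_\sigma(q,v):\sigma\text{ is }(\operatorname{dom}v)\text{-proper from }q\}.$$
Then $x(q,v)=-\infty$ exactly when $(q,\operatorname{dom}v)$ is not viable. The value $+\infty$ is also possible. For a decision pair, put
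$$Q^*(q,v,a)=r(q,a)+\sum_{q':\,p(q'\mid q,a)>0}p(q'\mid q,a)\,x(q',v),$$
where a sum containing $-\infty$ equals $-\infty$.

We have $x(q,\mathbf 0)=\mathrm{ETotal}(q)$ under the proper policy assumption, and also whenever every strategy that is improper from $q$ has value $-\infty$ from $q$.

## 3 Guarded Recursive Q-Learning for Multi-Exit RMDPs

Fix learning rates with
$$\alpha_1=1,\qquad 0<\alpha_i<1\ \ (i\ge2),\qquad \sum_i\alpha_i=\infty,\qquad\sum_i\alpha_i^2<\infty. \tag{1}$$
After $m$ updates, the $i$-th target has weight $\alpha_i\prod_{k=i+1}^m(1-\alpha_k)$. These weights sum to $1$. The sum $s_m$ of their squares satisfies $s_m=(1-\alpha_m)^2s_{m-1}+\alpha_m^2$. Hence $s_m\le\prod_{k=l+1}^m(1-\alpha_k)+\sum_{k>l}\alpha_k^2$ for $1\le l<m$, and so $s_m\to0$.

The algorithm runs in stages $j=2,3,\dots$. Stage $j$ uses
$$L=j^2,\qquad \Lambda=5L^2,\qquad\beta=2^{-j},\qquad n=4^jj^{10},\qquad m=\min\{i:s_i\le1/n\}.$$
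None of these depends on the RMDP. Values are stored in the grid
$$\Gamma=\{-\infty\}\cup(\beta\mathbb Z\cap[-\Lambda,\Lambda]).$$
Let $[y]$ be $y$ rounded down to a multiple of $\beta$ and clipped to $[-\Lambda,\Lambda]$, with $[-\infty]=-\Lambda$.

A *guard* $\mathcal G$ is a set of pairs $(q,F)$ with $F\subseteq\mathrm{Ex}(q)$. Algorithm 1 takes a guard and a reward function $g$. We use either $g=r$ or $g\equiv-1$, where the latter also charges call and exit steps. The index $v$ ranges over $\Gamma^{\mathrm{Ex}(q)}$, and dummy actions are omitted.

> **Algorithm 1:** Learn$(\mathcal G,g)$
>
> Set $V_0(q,v)=-\Lambda$ if $(q,\operatorname{dom}v)\in\mathcal G$, and $V_0(q,v)=-\infty$ otherwise. For $t=1,\dots,L$, perform the following *pass*.
>
> 1. Set $Q_t=0$. Read samples until every decision pair has occurred $m$ times. On the $i$-th sample $(q,a,q')$ of $(q,a)$, for $i\le m$, update for all $v$:
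> $$Q_t(q,v,a)\leftarrow(1-\alpha_i)Q_t(q,v,a)+\alpha_i\big(g(q,a)-\beta+V_{t-1}(q',v)\big).$$
> 2. For each exit $e$, set $Q_t(e,v)=g(e)+v(e)$.
> 3. For each call port $q=(b,u)$, set $Q_t(q,v)=g(q)+V_{t-1}(u,w)$, where $w(e)=V_{t-1}((b,e),v)$.
> 4. Set $V_t(q,v)=[\max_aQ_t(q,v,a)]$ if $(q,\operatorname{dom}v)\in\mathcal G$, and $V_t(q,v)=-\infty$ otherwise.

Write $\mathbf 0_F$ for the exit vector that is $0$ on $F$ and $-\infty$ elsewhere.

> **Algorithm 2:** Stage $j$ of Guarded Recursive Q-learning
>
> 1. Let $\mathcal G$ contain all pairs $(q,F)$.
> 2. Run Learn$(\mathcal G,-1)$ and delete from $\mathcal G$ every pair with $V_L(q,\mathbf 0_F)<-L$. Repeat until nothing is deleted. Keep the last tables as the *time tables*.
> 3. Run Learn$(\mathcal G,r)$ to obtain the *reward tables*. Output $\mathcal G^j=\mathcal G$, $V^j=V_L$ and $Q^j=Q_L$.

No transition probabilities are estimated or stored.

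**Safe configurations.** Given a guard and a set $F$ of acceptable final exits, define
$$F_\emptyset=F,\qquad F_{\kappa b}=\{e:((b,e),F_\kappa)\in\mathcal G\}.$$
A configuration $(\kappa,q)$ is *safe* for $F$ if $(q,F_\kappa)\in\mathcal G$. Note that $(F_\kappa)_{\kappa'}=F_{\kappa\kappa'}$.

**Playing a table.** Given tables from Algorithm 1 and a starting triple $(q,t,v)$, we label time $i$ of a run from $q$ with a pair $(t_i,v_i)$, beginning with $(t,v)$. As long as $t_i>0$, the next label is determined as follows.

- A decision step changes the label to $(t_i-1,v_i)$.
- A call through $b$ saves $(t_i-1,v_i)$ with the box. The new label is $(t_i-1,w)$, where $w(e)=V_{t_i-1}((b,e),v_i)$.
- A return restores the label saved with the popped box.

With $q_i$ the vertex at time $i$, put $Z_i=V_{t_i}(q_i,v_i)$ for $i<T$, and $Z_T=v(e_T)$. An *attempt* from $(q,t,v)$ chooses actions maximizing $Q_{t_i}(q_i,v_i,\cdot)$. It *gives up* at the first time $i<T$ with $Z_i\le-\Lambda$.

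**The learned strategy.** The *fallback strategy* for $F$ uses the time tables. At a safe configuration $(\kappa,q)$ it makes an attempt from $(q,L,\mathbf 0_{F_\kappa})$, treating the return from the current call as termination. When that attempt ends or gives up, it starts another in the same way. At unsafe configurations it plays arbitrarily.

For an arbitrary exit vector $v$, let $v^j$ be obtained by applying $[\cdot]$ to its finite entries. The strategy $\sigma^j$ for $(q,v)$ makes one attempt from $(q,L,v^j)$ in the reward tables. If that attempt gives up, it switches to the fallback strategy for $\operatorname{dom}v$.

**Theorem 2 (Convergence on Every RMDP).** *Let $M$ be any finite RMDP. Suppose that the learning rates satisfy (1) and that, almost surely, every decision pair is sampled infinitely often. Then with probability one the following hold for all vertices $q$ and all exit vectors $v$.*

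1. *For all sufficiently large $j$, $\mathcal G^j=\mathcal G^*$.*
2. *In $[-\infty,\infty]$, we have $V^j(q,v^j)\to x(q,v)$, and $Q^j(q,v^j,a)\to Q^*(q,v,a)$ for every decision pair $(q,a)$.*
3. *If $x(q,v)>-\infty$, then for all sufficiently large $j$ the strategy $\sigma^j$ is $(\operatorname{dom}v)$-proper and*
$$V^j(q,v^j)\le J_{\sigma^j}(q,v)\le x(q,v).$$

The reason the guard can be learned is that a proper strategy has $\Pr(T>L)=o(1/L)$, while a failed attempt adds at most $L$ boxes to the stack. Viable pairs therefore pass the test in Algorithm 2 once $L$ is large. Conversely, if all remaining pairs pass, repeated attempts drive the stack height down. This turns a finite test into a certificate of finite expected termination time.

## 4 Convergence Rate and 1-exit RMDPs

No sample bound can hold uniformly in Theorem 2. Suppose that an agent may stop at any time or make another bet, which pays $+1$ with probability $\theta$ and $-1$ otherwise. By Wald's identity, the optimal proper value is $0$ for $\theta\le1/2$ and $+\infty$ for $\theta>1/2$. No fixed number of samples separates these cases. Related lower bounds for finite shortest path problems appear in [4].

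On individual instances, however, the algorithm attains the usual statistical rate up to logarithms.

**Theorem 3 (Rate of Convergence).** *Let $\alpha_i=1/i$, and sample the decision pairs in round-robin order. Suppose that $x(q,v)$ is attained by a $(\operatorname{dom}v)$-proper strategy with an exponential tail. If $j$ is the last stage completed within $k$ samples, then almost surely, as $k\to\infty$,*
$$0\le x(q,v)-J_{\sigma^j}(q,v)\le x(q,v)-V^j(q,v^j)=O\big(k^{-1/2}\log^6k\big).$$
*In a 1-exit RMDP, the hypothesis holds for $v=\mathbf 0$ whenever $x(q,\mathbf 0)$ is finite.*

The implied constant depends on the instance. The algorithm does not need to know whether the hypothesis holds.

## 5 Conclusion

Q-learning with exit values can be made to converge on every finite RMDP, provided that it also learns where proper termination is possible. Its limit is the optimal proper value, whereas the optimum over all strategies cannot be learned. The guarantee concerns a modified algorithm, as Example 1 shows it must. It is asymptotic, and the tables grow with the stage and exponentially with the number of exits. Whether guards can be combined with function approximation remains open.

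## Appendix A. Proof of Theorem 1

**Two growth rates.** Component $A^\pm$ exits with probability $1/2$, and otherwise calls itself twice and then exits. Component $B^\pm$ first calls $A^\pm$. It then exits with probability $1/2$, and otherwise calls itself twice and then exits. Every decision step in these components pays $\pm1$, according to the superscript.

Let $T_A,T_B$ be their running times. A critical Galton–Watson tree with offspring $0$ or $2$ is almost surely finite and has infinite expected size. Hence $T_A$ and $T_B$ are almost surely finite, and $\mathbb E[T_A]=\infty$.

A run of $B^+$ contains $\nu$ independent runs of $A^+$, where $\nu$ is independent of those runs and $\mathbb E[\nu]=\infty$. Put $u_i=\Pr(T_A>i)$, which is positive and tends to $0$. By Fatou's lemma,
$$\frac{\Pr(T_B>i)}{u_i}\ge\mathbb E\left[\frac{1-(1-u_i)^\nu}{u_i}\right]\longrightarrow\infty.$$
Since $\sum_iu_i=\infty$, summation gives $\mathbb E[\min(T_B,i)]/\mathbb E[\min(T_A,i)]\to\infty$.

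Let $\varphi(i)$ and $\psi(i)$ be the expected rewards of the first $i$ steps of $A^+$ and $B^+$, with value $0$ for $i\le0$. At least half of the steps in any initial part of these runs are decision steps. Thus $\varphi$ and $\psi$ are nondecreasing, have increments at most $1$, and satisfy
$$\varphi(i)\to\infty,\qquad\psi(i)/\varphi(i)\to\infty.\tag{2}$$

**An equality test.** Component $W$ has one entry, exits $e_0,e_1,e_2,e_3,\bot$, and two boxes $b_1,b_2$ mapped to $W$. Its entry has three actions.

- For $c\in\{1,2\}$, action *push $c$* calls $b_c$ with probability $1/2$ and otherwise goes to $\bot$.
- Action *stop* goes to $e_0,e_1,e_2,e_3$ with probabilities $\frac15,\frac{\theta^2}5,\frac{2\theta}5,\frac15$, and otherwise to $\bot$.

The return port $(b_c,\bot)$ leads to $\bot$. The return port $(b_c,e_l)$ leads to $e_l$ with the probability below, and otherwise to $\bot$.

| | $e_0$ | $e_1$ | $e_2$ | $e_3$ |
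|---|---|---|---|---|
| $b_1$ | $1$ | $\theta^2$ | $\theta$ | $1$ |
| $b_2$ | $1$ | $1$ | $1/2$ | $1/4$ |

The main component starts at $q_0$ and calls $W$. It then calls $A^+$ after $e_0$, calls $B^+$ after $e_2$, calls $B^-$ after $e_1$ or $e_3$, and calls nothing after $\bot$. Finally it exits. All rewards in $W$ and the main component are zero. Every push fails with probability $1/2$, so every strategy terminates almost surely.

Fix a strategy $\sigma$. Let $\mu(w)$ be the probability that it plays *stop* after pushing the word $w\in\{b_1,b_2\}^*$. This probability does not depend on $\theta$. If $w$ has $k$ letters $b_1$ and $l$ letters $b_2$, put
$$\gamma_w=(\theta^{k+1}-2^{-l})^2.$$
Given $w$, the main component receives $e_0,e_1,e_2,e_3$ with probabilities $\frac15$, $\frac15\theta^{2k+2}$, $\frac25\theta^{k+1}2^{-l}$, $\frac154^{-l}$. In all four cases the next component is entered at the same time $i_w$. Therefore
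$$\mathbb E^\sigma_{q_0}[R_i]=\frac15\sum_w\mu(w)\big(\varphi(i-i_w)-\gamma_w\psi(i-i_w)\big).$$
If $\mu(w)\gamma_w>0$ for some $w$, this is at most $\frac15(\varphi(i)-\mu(w)\gamma_w\psi(i-i_w))$, which tends to $-\infty$ by (2). Otherwise it tends to $+\infty$ if $\mu\ne0$, and equals $0$ if $\mu=0$.

Each word can be made the only one with positive $\mu$, and never playing *stop* gives $\mu=0$. So $\mathrm{ETotal}(q_0)=+\infty$ for $\theta$ in
$$D=\{2^{-\rho}:\rho\in\mathbb Q,\ \rho>0\},$$
and $\mathrm{ETotal}(q_0)=0$ for $\theta\notin D$.

**No learner converges.** Let $f_k(\theta)$ be the probability that the estimate after $k$ samples exceeds $1$. For a learner that outputs strategies, let it be the probability that its strategy has $\mu\neq0$.

There are finitely many transcripts of $k$ samples, and the probability of each is a polynomial in $\theta$. Given the transcript, the law of the output does not depend on $\theta$. Hence $f_k$ is a polynomial.

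In either case, success for every $\theta$ would make $f_k$ converge pointwise to the indicator of $D$. By Baire's theorem, a pointwise limit of continuous real functions on an interval has a point of continuity. The indicator of $D$ has none, because $D$ and its complement are both dense in $(0,1)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proper strategies

**Lemma 1 (Proper Strategies Stay Safe).** *Let $\mathcal G\supseteq\mathcal G^*$. If some strategy is $F$-proper from $(\kappa,q)$, then $(q,F_\kappa)\in\mathcal G^*$. Consequently, an $F$-proper strategy almost surely visits only configurations that are safe for $F$.*

*Proof.* After any finite history of positive probability, the remainder of an $F$-proper strategy is $F$-proper. The second claim therefore follows from the first, which we prove by induction on $|\kappa|$.

For the empty stack it is the definition of viability. Let $\kappa=\kappa'b$, and let $\sigma$ be $F$-proper from $(\kappa,q)$. Suppose that $\sigma$ leaves the current call through $e$ with positive probability. Then $(\kappa',(b,e))$ admits an $F$-proper strategy. By induction, $((b,e),F_{\kappa'})\in\mathcal G^*\subseteq\mathcal G$, so $e\in F_\kappa$. The part of $\sigma$ up to the return from the current call is thus $F_\kappa$-proper from $q$. ∎

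**Lemma 2 (Exponential Tails Suffice).** *The supremum defining $x(q,v)$ is unchanged if it is restricted to strategies with an exponential tail.*

*Proof.* Let $F=\operatorname{dom}v$, and define safety using the guard $\mathcal G^*$. Fix a witnessing strategy for each of the finitely many viable pairs. Each has finite expected time, so there is an integer $\ell\ge1$ such that all of them satisfy $\Pr(T>\ell)\le1/(12\ell)$.

Define a strategy $\omega$ in blocks. At a safe configuration $(\kappa,q')$, follow the witness for $(q',F_\kappa)$ for $\ell$ steps, or until the current call returns if that happens first. By Lemma 1 and the definition of $F_\kappa$, the block ends in a safe configuration or with termination in $F$.

Given the past, the change $\Delta$ in height during a block is $-1$ with probability at least $1-1/(12\ell)$. It is always at most $\ell$. Hence
$$\mathbb E[\Delta]\le-\frac12,\qquad\mathbb E[e^{\Delta/\ell}]\le e^{-1/\ell}+\frac e{12\ell}\le1-\frac1{4\ell}.$$
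From a safe configuration of height $h$, the first inequality bounds the expected number of blocks by $2h$. The second shows that the expectation of $e^{\text{height}/\ell}$, restricted to unfinished runs, contracts in each block. So $\omega$ is $F$-proper and
$$\mathbb E^\omega[T]\le2\ell h,\qquad \Pr\nolimits^\omega(T>k\ell)\le e^{h/\ell}\Big(1-\frac1{4\ell}\Big)^k.\tag{3}$$

Now let $\sigma$ be $F$-proper from $q$. Let $\sigma_i$ follow $\sigma$ for $i$ steps and then follow $\omega$. If the run has not terminated, the switch occurs at a safe configuration, by Lemma 1. The height $h_i$ at time $i$ is at most $i+1$, so by (3), $\sigma_i$ is $F$-proper with an exponential tail.

The height falls by at most one per step, so $h_i\le(T-i)^+$ under $\sigma$. Therefore
$$|J_{\sigma_i}(q,v)-J_\sigma(q,v)|\le(1+2\ell)\,\mathbb E^\sigma[(T-i)^+]+2\|v\|\Pr\nolimits^\sigma(T>i),$$
which tends to $0$. ∎

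### B.2 Accuracy of the tables

Call an execution of Algorithm 1 *accurate* if, for every $1\le t\le L$, every decision pair $(q,a)$ and every grid vector $v$,
$$y-2\beta\le Q_t(q,v,a)\le y,\qquad\text{where }y=g(q,a)+\sum_{q':\,p(q'\mid q,a)>0}p(q'\mid q,a)V_{t-1}(q',v).$$
For $y=-\infty$ this means $Q_t(q,v,a)=-\infty$. A stage is accurate if all its executions are.

**Lemma 3 (Eventual Accuracy).** *Almost surely, all but finitely many stages are accurate.*

*Proof.* Condition on the history at the start of a pass, which determines $V_{t-1}$. The successive visits to a fixed decision pair occur at almost surely finite stopping times. The first $m$ successors observed for that pair are therefore independent with law $p(\cdot\mid q,a)$.

If $y$ is finite, the entry is a weighted average of independent variables with mean $y-\beta$, lying in an interval of length $2\Lambda$. By Hoeffding's inequality, it differs from that mean by more than $\beta$ with probability at most
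$$2\exp\Big(-\frac{\beta^2}{2\Lambda^2s_m}\Big)\le2\exp(-j^2/50).$$

If $y=-\infty$, one sample of a successor with value $-\infty$ makes the entry $-\infty$ for the rest of the pass. Since $s_m\ge1/m$, we have $m\ge n$. The failure probability is thus at most $(1-p_{\min})^n$, where $p_{\min}$ is the least positive transition probability.

Stage $j$ contains at most $|S|2^d+2$ executions, each with at most $LN|\Gamma|^d$ sampled entries. For fixed $M$, the total is $e^{O(j)}$. The probabilities that the stages are inaccurate are therefore summable, and the Borel–Cantelli lemma applies. ∎

Consider a run labeled from $(q,t,v)$ by accurate tables, with $F=\operatorname{dom}v$. Let $\zeta$ be the first time $i<T$ with $t_i=0$, or $T$ if there is none. Write $R_i^g$ for the accumulated reward under $g$. We use three facts.

**(F1)** *We have $\min(T,t)\le\zeta<2^t$, and the height is at most $t+1$ up to time $\zeta$.*

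Indeed, the labeling rules preserve $t_i\ge t-i$ and $t_i+|\kappa_i|\le t$, where $\kappa_i$ is the stack. Also, let $c_t$ be the largest number of steps, starting with counter $t$, until the current call returns or the counter reaches zero. Then $c_0=0$ and $c_t\le1+2c_{t-1}$.

**(F2)** *Before termination, $Z_i$ is finite exactly when the configuration is safe for $F$.*

An entry $V_{t'}(q',v')$ is finite exactly when $(q',\operatorname{dom}v')\in\mathcal G$. By induction this gives $\operatorname{dom}v_i=F_{\kappa_i}$, and the claim follows.

**(F3)** *For $i<\zeta$, let $y_i=g(q_i,a_i)+\mathbb E_i[Z_{i+1}]$, where $\mathbb E_i$ conditions on the history including the action $a_i$. Then*
$$y_i-2\beta\le Q_{t_i}(q_i,v_i,a_i)\le y_i.$$

At decision steps this is accuracy. At calls, $Q_{t_i}=y_i$ by step 3 of Algorithm 1. At an exit $e$, we have $Z_{i+1}=v_i(e)$, either by the restored label or by the definition of $Z_T$. So $Q_{t_i}=y_i$ by step 2.

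### B.3 The learned values are achievable

**Lemma 4 (One Attempt).** *Suppose that the tables are accurate and $(q,\operatorname{dom}v)\in\mathcal G$. An attempt from $(q,t,v)$ almost surely either terminates in $\operatorname{dom}v$, or gives up with $Z=-\Lambda$ at a safe configuration of height at most $L+1$. Its duration $\tau$ is bounded, and*
$$V_t(q,v)\le\mathbb E[R^g_\tau+Z_\tau].$$

*Proof.* Since $V_0\le-\Lambda$, we have $\tau\le\zeta$. The bounds on duration and height follow from (F1).

The value $Z_0$ is finite. For $i<\tau$ we have $Z_i>-\Lambda$, so $Z_i$ was not raised by clipping. The action is greedy, and (F3) gives
$$Z_i\le Q_{t_i}(q_i,v_i,a_i)\le g(q_i,a_i)+\mathbb E_i[Z_{i+1}].$$
In particular, $Z_{i+1}$ is almost surely finite. By (F2) and the definition of $Z_T$, this proves the first claim. Summing over $i<\tau$ and taking expectations proves the inequality. ∎

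**Lemma 5 (Termination Certificate).** *In an accurate stage, the fallback strategy for $F$ is $F$-proper from every safe configuration. From height $h$ it has $\mathbb E[T]\le2Lh$. In particular, $\mathcal G^j\subseteq\mathcal G^*$.*

*Proof.* Consider one of its attempts, started at a safe configuration $(\kappa,q)$. The time tables were computed with the final guard and caused no deletion, so $V_L(q,\mathbf 0_{F_\kappa})\ge-L>-\Lambda$. The attempt therefore takes at least one step. Let $\tau$ be its duration and $f$ its probability of giving up. Lemma 4 with $g\equiv-1$ gives
$$\mathbb E[\tau]+\Lambda f\le L.\tag{4}$$

If the attempt does not give up, it leaves through an exit in $F_\kappa$. The height then falls by one, and the run is safe or has terminated in $F$. If it gives up, the height has grown by at most $L$. That configuration is safe for $F$, by Lemma 4 and the identity $(F_\kappa)_{\kappa'}=F_{\kappa\kappa'}$.

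Let $\Delta$ be the change in height. From $2L(L+1)\le\Lambda$ and (4),
$$\mathbb E[\tau+2L\Delta]\le\mathbb E[\tau]-2L+2L(L+1)f\le-L.$$
Thus elapsed time plus $2L$ times the height, observed between attempts and frozen at termination, is a nonnegative supermartingale. The expected duration of the first $k$ attempts is at most $2Lh$ for every $k$. Monotone convergence gives $\mathbb E[T]\le2Lh$.

For the last claim, note that $(\emptyset,q)$ is safe for $F$ whenever $(q,F)\in\mathcal G^j$. ∎

**Lemma 6 (Value Certificate).** *In an accurate stage, let $v$ be a grid vector with $\|v\|\le L$ and $(q,\operatorname{dom}v)\in\mathcal G^j$, and let $t\le L$. Let $\sigma$ make an attempt from $(q,t,v)$ in the reward tables, followed by the fallback strategy if the attempt gives up. Then $\sigma$ is $(\operatorname{dom}v)$-proper and $V_t(q,v)\le J_\sigma(q,v)$.*

*Proof.* Properness follows from Lemmas 4 and 5. If the attempt gives up, the expected remaining time is at most $2L(L+1)$. The expected remaining reward, including the exit value, is then at least
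$$-2L(L+1)-L\ge-\Lambda=Z_\tau.$$
Otherwise $Z_\tau=v(e_T)$. Hence $J_\sigma(q,v)\ge\mathbb E[R_\tau+Z_\tau]\ge V_t(q,v)$. ∎

### B.4 Comparison with an arbitrary proper strategy

**Lemma 7 (Comparison).** *Suppose that Learn$(\mathcal G,g)$ is accurate and $\mathcal G\supseteq\mathcal G^*$. Let $v$ be a grid vector with $\|v\|\le L$, and let $\sigma$ be $(\operatorname{dom}v)$-proper from $q$. For $t\le L$,*
$$V_t(q,v)\ge\mathbb E^\sigma\big[(R^g_T+v(e_T))\mathbf 1_{T\le t}\big]-6L^2\Pr\nolimits^\sigma(T>t)-3\beta\,\mathbb E^\sigma[T].$$

*Proof.* Label the run of $\sigma$ from $(q,t,v)$. Let $\tau$ be the minimum of $T$, $t$, and the first time with $Z_i=\Lambda$. By (F1), $\tau\le\zeta$. By Lemma 1 and (F2), all $Z_i$ with $i\le\tau$ are almost surely finite.

For $i<\tau$ we have $Z_i<\Lambda$, so $Z_i$ was not lowered by clipping. Rounding loses at most $\beta$. With (F3),
$$Z_i\ge Q_{t_i}(q_i,v_i,a_i)-\beta\ge g(q_i,a_i)+\mathbb E_i[Z_{i+1}]-3\beta.$$
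Summation gives $V_t(q,v)\ge\mathbb E[R^g_\tau+Z_\tau]-3\beta\,\mathbb E[T]$.

On $\{T\le t\}$, either $\tau=T$, or $Z_\tau=\Lambda\ge2L\ge R^g_T-R^g_\tau+v(e_T)$. In both cases $R^g_\tau+Z_\tau\ge R_T^g+v(e_T)$. On $\{T>t\}$, we have $R^g_\tau+Z_\tau\ge-L-\Lambda\ge-6L^2$. ∎

### B.5 Completing the proof

We work on the event of Lemma 3, which does not depend on $q$ or $v$, and consider only accurate stages.

*Part 1.* Fix a witness $\sigma$ for each viable pair $(q,F)$. As long as $\mathcal G\supseteq\mathcal G^*$, Lemma 7 with $g\equiv-1$ gives
$$V_L(q,\mathbf 0_F)\ge-(1+3\beta)\,\mathbb E^\sigma[T]-6L^2\Pr\nolimits^\sigma(T>L).$$
The right side does not depend on $\mathcal G$. It is $-o(L)$, because $\mathbb E^\sigma[T]<\infty$ implies $L\Pr^\sigma(T>L)\to0$. There are finitely many viable pairs, so for large $j$ all these bounds exceed $-L$.

The initial guard contains $\mathcal G^*$. By induction over the deletion rounds, no viable pair is deleted. Together with Lemma 5, this gives $\mathcal G^j=\mathcal G^*$.

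*Parts 2 and 3.* Fix $q$ and $v$, and let $t\in\{L-1,L\}$. If $x(q,v)=-\infty$, part 1 gives $V_t(q,v^j)=-\infty$ for large $j$.

Suppose that $x(q,v)>-\infty$. For large $j$ we have $\|v^j\|\le L$, and $v-\beta\le v^j\le v$ on their common domain. Lemma 6 supplies a $(\operatorname{dom}v)$-proper strategy $\sigma$ with
$$V_t(q,v^j)\le J_\sigma(q,v^j)\le J_\sigma(q,v)\le x(q,v).$$
For $t=L$ this strategy is $\sigma^j$, which proves part 3.

Now let $\sigma$ be any $(\operatorname{dom}v)$-proper strategy with an exponential tail. Lemma 7 gives
$$\begin{aligned}V_t(q,v^j)&\ge J_\sigma(q,v)-\mathbb E^\sigma\big[(T+\|v\|+6L^2)\mathbf 1_{T>t}\big]-\beta\,(1+3\,\mathbb E^\sigma[T])\\&=J_\sigma(q,v)-O(2^{-j}),\end{aligned}\tag{5}$$
where we used $t\ge j^2-1$. By Lemma 2, $\liminf_jV_t(q,v^j)\ge x(q,v)$, also when $x(q,v)=+\infty$.

Thus both $V_L(q,v^j)$ and $V_{L-1}(q,v^j)$ tend to $x(q,v)$, and they eventually equal it when it is $-\infty$. Applying this to the successors of a decision pair, in the accuracy condition for $Q_L$, gives $Q^j(q,v^j,a)\to Q^*(q,v,a)$. ∎

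## Appendix C. Proof of Theorem 3

Apply (5) to an optimal strategy with an exponential tail. Together with part 3 of Theorem 2, this bounds both errors by $O(2^{-j})$.

For $\alpha_i=1/i$ we have $m=n$, so a pass uses $Nn$ samples. Stage $j$ has $\Theta(j^2)$ passes and therefore uses $\Theta(4^jj^{12})$ samples. If $j$ is the last stage completed within $k$ samples, then $4^j\le k=O(4^jj^{12})$. Hence $2^{-j}=O(k^{-1/2}\log^6k)$.

The claim about 1-exit RMDPs follows from the next lemma. A strategy is *stackless* if it is deterministic and depends only on the current vertex.

**Lemma 8.** *In a 1-exit RMDP, a finite value $x(q_0,\mathbf 0)$ is attained by a stackless strategy with an exponential tail.*

*Proof.* For $c\ge0$, let $x_c(q)$ be the optimal proper value when every step incurs an additional cost $c$. Then $x_c\le x_0$. Also $x_c\to x_0$ as $c\downarrow0$, because each proper strategy has finite expected time.

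Call a vertex viable if it admits a proper strategy, and an action *permitted* if all its possible successors are viable. At viable exits, call ports and decision vertices, respectively,
$$\begin{aligned}x_c(e)&=-c,\\ x_c((b,u))&=-c+x_c(u)+x_c(\rho_b),\\ x_c(q)&=\max_{a\text{ permitted}}\Big\{r(q,a)-c+\sum_{q':\,p(q'\mid q,a)>0}p(q'\mid q,a)\,x_c(q')\Big\},\end{aligned}\tag{6}$$
where $\rho_b$ is the unique return port of $b$. To see this, note that a proper strategy remains proper when restricted to a call or continued after a history of positive probability. This shows that the vertices on the right are viable, and it proves "$\le$". Combining proper strategies for those vertices proves "$\ge$".

Let $S'$ be the smallest set that contains $q_0$ and, with each vertex, all vertices on the right of its equation. No term in (6) is $-\infty$, and $x_0(q_0)$ is finite. So $x_0$, and hence every $x_c$, is finite on $S'$.

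Fix $c>0$, and let $\pi_c$ be a stackless strategy that chooses maximizing actions in (6). Along its runs from $q_0$, the current vertex and the return ports of all pending boxes lie in $S'$. Extend $x_c$ to these configurations by
$$X_c(\kappa,q)=x_c(q)+\sum_{b\text{ in }\kappa}x_c(\rho_b),$$
counting boxes with multiplicity, and set $X_c=0$ after termination. Define $X_0$ likewise. If $z_i$ is the configuration and $r_i$ the reward at time $i<T$, then (6) gives
$$X_c(z_i)=r_i-c+\mathbb E_i[X_c(z_{i+1})],\qquad X_0(z_i)\ge r_i+\mathbb E_i[X_0(z_{i+1})].\tag{7}$$

It follows that $X_0(z_i)-X_c(z_i)+c\min(i,T)$ is a supermartingale with bounded increments. It is at least $ci$ on $\{T>i\}$. By Azuma's inequality, $\pi_c$ has an exponential tail.

We have $|X_c(z_i)|=O(i+1)\mathbf 1_{T>i}$, so $\mathbb E[X_c(z_i)]\to0$. Telescoping the equality in (7) gives
$$J_{\pi_c}(q_0,\mathbf 0)=x_c(q_0)+c\,\mathbb E^{\pi_c}[T]\ge x_c(q_0).$$
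There are finitely many stackless strategies, so one of them equals $\pi_c$ along a sequence $c\downarrow0$. That strategy has an exponential tail and attains $x_0(q_0)=x(q_0,\mathbf 0)$. ∎
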